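# Rank-based Graphical Modeling under a Nonparametric Latent Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

The transelliptical graphical model places one hidden variable between a Gaussian graphical model and the data, and lets it act only by scaling. We remove both restrictions. We observe $X_j=h_j(Y_j,W)$ for $j=1,\ldots,d$, where $\boldsymbol Y\sim N_d(\mathbf 0,\Sigma)$, the state $W$ is hidden, and each $h_j$ is an unknown function increasing in its first argument. One polynomial-time, rank-based estimator has three properties. (i) If $W$ is $r$-dimensional and its effect is pervasive and $\beta$-smooth, it estimates $\Sigma$ entrywise at the rate $\sqrt{\log d/n}+n^{-2\beta/r}+d^{-1/2}$, which we prove to be minimax optimal. For $d\ge n$ and $\beta\ge r/4$, this is the parametric rate. (ii) If the states and the functions $h_j$ are sampled from arbitrary fixed populations, with no condition on dimension, smoothness or pervasiveness, it recovers a sparse graph on all but $o(d)$ vertices once $n/\log d\to\infty$. (iii) For $d\ge n$, it keeps the parametric rate on transelliptical data with any generating variable. Throughout, the eigenvalues of $\Sigma$ are bounded away from zero and infinity.

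**Keyword:** High dimensional statistics; Undirected graphical models; Transelliptical family; Hidden confounding; Kendall's tau; Minimax rate.

## 1 Introduction

We study the estimation of a graph $G$ on $d$ variables from $n$ observations, where $d$ may be much larger than $n$. The edges of $G$ are the nonzero off-diagonal entries of $\Theta:=\Sigma^{-1}$, and $\Sigma$ is the correlation matrix of a latent Gaussian vector $\boldsymbol Y$. Our question is how little we need to know about the mechanism that turns $\boldsymbol Y$ into the data.

If $\boldsymbol Y$ is observed, $\Sigma$ can be estimated entrywise at the rate $\sqrt{\log d/n}$, and CLIME (Cai et al., 2011) converts such an estimate into a graph. The nonparanormal model (Liu et al., 2009) passes each coordinate through an unknown increasing function, and rank correlations retain the rate (Liu et al., 2012; Xue and Zou, 2012). Liu, Han and Zhang (2013) insert a middle layer, in which all coordinates are multiplied by a common hidden scalar. They show that Kendall's tau attains the same rate in the resulting transelliptical model, and Barber and Kolar (2018) add confidence intervals. These results depend on the exact form of the middle layer. If the hidden variable also shifts the coordinates, or scales them unequally, Kendall's tau is in general inconsistent. Stock returns, the application of Liu, Han and Zhang, are known to depart from ellipticity (Chicheportiche and Bouchaud, 2012).

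A separate literature allows several hidden variables that act linearly (Chandrasekaran et al., 2012; Fan et al., 2013; Shah et al., 2020). With pervasive linear factors, Fan et al. (2013) estimate the residual covariance entrywise at the rate $\sqrt{\log d/n}+d^{-1/2}$. Agrawal et al. (2023) obtain consistent causal orderings under nonlinear confounding with additive Gaussian noise. Feng (2023) and Deaner et al. (2026) treat nonparametric factor models, with conditional means and treatment effects as their targets. We know of no earlier estimator of the latent Gaussian graph when hidden variables act on all margins in an unknown, nonadditive way.

In this paper the middle layer is left unspecified:
$$X_j=h_j(Y_j,W),\qquad j=1,\ldots,d.$$
Each observation thus has its own $d$ marginal transformations, selected by a state that is never seen. We prove that, for $r$-dimensional states with a pervasive and $\beta$-smooth effect, the minimax rate for $\Sigma$ in the entrywise maximum norm is
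$$\delta_{n,d}:=\sqrt{\frac{\log d}{n}}+n^{-2\beta/r}+\frac1{\sqrt d}. \tag{1.1}$$
The upper and lower bounds agree up to constants. For $\beta\ge r/4$, this is the rate known for linear factors. If also $d\ge n$, it is the rate available when $\boldsymbol Y$ itself is observed. We further prove that almost all of the graph can be recovered under an arbitrary measurable middle layer.

The method rests on an identity. The expected concordance of two observations is bilinear in their laws, and it equals $\frac2\pi\arcsin\Sigma_{jk}$ whenever they share a state. A signed combination of concordances among similar observations therefore has a bias quadratic in an approximation error. We find similar observations from about $\sqrt d$ random columns. That many columns locate the states accurately enough, yet say little about any given pair of Gaussian coordinates.

Several ingredients have precedents. Quade (1974) computes Kendall's tau on pairs matched on an observed covariate. Our signed combinations are a rank analogue of difference-based variance estimators (Hall et al., 1990). The exponent $2\beta/r$, and the moment matching used for that part of our lower bound, come from variance estimation with an observed design (Wang et al., 2008; Cai et al., 2009). Comparing two units through their inner products with other units follows Zhang et al. (2017) and Auerbach (2022). Feng (2023) and Deaner et al. (2026) use that idea on panels and reserve part of the data for matching.

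Section 2 collects notation and known facts. Section 3 defines the model, Section 4 gives the estimators, and Section 5 states the main results. Section 6 discusses their scope, and the appendix contains the proofs.

## 2 Background

We write $|\cdot|$ for the Euclidean norm and $D_t$ for the closed ball of radius $t$ about the origin of $\mathbb R^r$. On $\mathbb R^n$ we use $\langle u,v\rangle_n:=n^{-1}\sum_l u_lv_l$ and its norm $\|\cdot\|_n$. For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry and $\|\cdot\|_1$ is the largest absolute column sum. The $j$th column of $\Theta$ is $\Theta_{*j}$, and $e_j$ is a canonical vector. For a signed measure, $\|\cdot\|_{TV}$ is the total mass of its variation.

Let $\beta\ge1$ and $p:=\lceil\beta\rceil-1$. A map $g$ from $\mathbb R^r$ to a normed space belongs to $\mathcal H(\beta,L)$ if, for each $w\in D_3$, there are coefficients $g_\alpha$ of norm at most $L$ with
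$$\Big\|g(w')-\sum_{|\alpha|\le p}g_\alpha\,(w'-w)^\alpha\Big\|\le L|w'-w|^\beta\qquad\text{for all }w'\in D_3 .$$
Here $\alpha$ is a multi-index of degree $|\alpha|$. Such maps are Lipschitz on $D_3$. Their tensor products, and their compositions with smooth maps having bounded derivatives, lie in $\mathcal H(\beta,C)$ for a larger constant $C$.

### 2.1 Background on Transelliptical Distribution

We write $\boldsymbol X\sim TE_d(\Sigma,\xi;f_1,\ldots,f_d)$ if the $f_j$ are strictly increasing and
$$(f_1(X_1),\ldots,f_d(X_d))^T\overset d=\xi\,\boldsymbol Y/|\Sigma^{-1/2}\boldsymbol Y|, \tag{2.1}$$
where $\boldsymbol Y\sim N_d(\mathbf 0,\Sigma)$ and $\xi>0$ is independent of $\boldsymbol Y$. This is the hierarchical representation of Liu, Han and Zhang (2013, Theorem 3.12). Kendall's tau of a Gaussian pair with correlation $\rho$ is $\frac2\pi\arcsin\rho$ (Kruskal, 1958). We put $\tau_{jk}:=\frac2\pi\arcsin\Sigma_{jk}$.

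### 2.2 Two Gaussian Comparisons

**Lemma 2.1** (Chen et al., 2015, Theorem 1). *Let $Z_1,\ldots,Z_d$ be jointly Gaussian vectors, each standard normal, whose joint covariance matrix has eigenvalues at most $L$. For nonnegative measurable $g_j$,*
$$\mathbb E\prod_jg_j(Z_j)\le\prod_j\big(\mathbb E\,g_j(Z_j)^L\big)^{1/L}.$$

**Lemma 2.2** (Diaconis and Freedman, 1987). *Let $\nu\ge6$. The law of two coordinates of a uniform point on the sphere of radius $\sqrt\nu$ in $\mathbb R^\nu$ is within $10/(\nu-5)$ of $N_2(\mathbf 0,I_2)$ in $\|\cdot\|_{TV}$.*

## 3 Hidden-State Nonparanormal Graphical Models

### 3.1 Definition of the Model

**Definition 3.1** (Hidden-state nonparanormal model). *Let $\boldsymbol Y_1,\ldots,\boldsymbol Y_n$ be independent $N_d(\mathbf 0,\Sigma)$ vectors, where $\Sigma$ is a positive definite correlation matrix. We observe only*
$$X_{ij}=h_j(Y_{ij},w_i),\qquad i\le n,\ j\le d .$$
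*The states $w_i$ and the functions $h_j$ are unknown, and every $h_j(\cdot,w)$ is strictly increasing.*

We call observations *rows* and variables *columns*. The states are treated as deterministic. By conditioning, this covers random states independent of the $\boldsymbol Y_i$, with any serial dependence. Given its state, a row is nonparanormal. Hence $\Theta_{jk}=0$ exactly when the observed variables $X_j$ and $X_k$ are independent given the other variables and the state.

### 3.2 Relationships with Other Distribution Families

Consider the special case
$$X_j=g_j\big(\mu_j(W)+\sigma_j(W)Y_j\big), \tag{3.1}$$
with arbitrary strictly increasing $g_j$. Constant $\mu_j$ and $\sigma_j$ give the nonparanormal family. Taking $\mu_j=0$ and $\sigma_j=e^W$ gives every transelliptical law generated by a Gaussian scale mixture. Other choices give linear and nonlinear factor models, skew-$t$ and grouped-$t$ copulas, and batch effects. Definition 3.1 also lets the state change the shape of each margin.

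The model also arises from symmetry alone. An ergodic infinite array whose law is invariant under row and column permutations can be represented as $h(Y_{ij},W_i,V_j)$, with independent entry, row and column variables (Aldous, 1981; Hoover, 1979). Suppose that an entry has no atoms given $(W_i,V_j)$. A quantile transformation then makes $Y_{ij}$ standard normal and $h$ strictly increasing in it. So the empty graph already accounts for all such arrays.

### 3.3 Identifiability and Regularity Conditions

Let $F_j(\cdot\mid w)$ be the distribution function of $h_j(Y_j,w)$, which is continuous. Let $P_{jk}(w)$ be the law of $(h_j(Y_j,w),h_k(Y_k,w))$. With $\bar F_j:=n^{-1}\sum_iF_j(\cdot\mid w_i)$, define
$$K(w,w'):=\frac1d\sum_{j=1}^d\int F_j(x\mid w)F_j(x\mid w')\,d\bar F_j(x),\qquad \psi(w):=\big(K(w,w_l)\big)_{l\le n}.$$
We call $\psi(w)\in[0,1]^n$ the *profile* of $w$.

**Definition 3.2.** *The class $\mathcal M(\beta,r,L)$ consists of the models with states in $\mathbb R^r$ that satisfy:*

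- **(C1)** *The eigenvalues of $\Sigma$ lie in $[1/L,L]$.*
- **(C2)** *For all $j\ne k$, the map $P_{jk}$ belongs to $\mathcal H(\beta,L)$ for the norm $\|\cdot\|_{TV}$.*
- **(C3)** *$\|\psi(w)-\psi(w')\|_n\ge\min(|w-w'|,1)/L$ for all $w\in D_2$ and $w'\in\mathbb R^r$.*
- **(C4)** *At least $0.9n$ of the states lie in $D_1$.*

Without an upper bound in (C1), a Gaussian factor could be absorbed into $\Sigma$. Under (C1), model (3.1) satisfies (C2) for a suitable constant when $\mu_j$ and $\log\sigma_j$ lie in a fixed class $\mathcal H(\beta,C)$, however rough the $g_j$ are. Condition (C4) fixes the scale of the states and permits heavy tails.

Condition (C3) is the nonlinear form of pervasiveness. The next lemma derives it from the requirement that different states produce different margins on average over the columns. Put
$$\varrho(w,w')^2:=\frac1d\sum_j\int\{F_j(x\mid w)-F_j(x\mid w')\}^2d\bar F_j(x).$$

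**Lemma 3.3.** *Assume (C2) with $\beta>1$, and $\varrho(w,w')\ge c_0\min(|w-w'|,1)$ for $w\in D_2$ and $w'\in\mathbb R^r$. There is $c_1=c_1(\beta,r,L,c_0)>0$ with the following property. If every $u\in\mathbb R^r$ is within $\varrho$-distance $c_1$ of at least $\theta n$ states, then (C3) holds with $L$ replaced by a constant depending only on $\beta,r,L,c_0,\theta$.*

### 3.4 Rank Association across Different States

For finite signed measures on $\mathbb R^2$, define the bilinear form
$$Q(P,P'):=\iint\operatorname{sign}(x_1-x_1')\operatorname{sign}(x_2-x_2')\,dP(x)\,dP'(x').$$

**Lemma 3.4.** *Let each of $P_1,\ldots,P_m$ be obtained from a Gaussian pair with correlation $\rho$ by strictly increasing coordinatewise maps. For every unit vector $a\in\mathbb R^m$,*
$$\Big|-\sum_{i\ne l}a_ia_lQ(P_i,P_l)-\frac2\pi\arcsin\rho\Big|\le\Big\|\sum_ia_iP_i\Big\|_{TV}^2 .$$

Our task is therefore to find small groups of rows, together with weights under which their unknown laws nearly cancel.

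## 4 Parameter and Graph Estimations

### 4.1 Matched Kendall's Tau

Fix an integer $m\ge2$ and $\varepsilon\in(0,1]$. Put $b:=\lceil\sqrt d\rceil$ and $N:=\lfloor\varepsilon n/(2m)\rfloor$, and assume $N\ge1$. Let $R_{ij}$ be the rank of $X_{ij}$ in column $j$. One *round* consists of the following steps, with ties broken by a fixed rule.

1. **Sampling.** Draw a list $B$ of $b$ *pilot* columns uniformly with replacement. Independently, draw a uniform row $i_0$.
2. **Profiles.** For each row $i$, define $\hat\psi_i\in[0,1]^n$ by
$$\hat\psi_i(l):=\frac1b\sum_{j\in B}\Big(1-\frac{\max(R_{ij},R_{lj})}n\Big).$$
The distance between rows $i$ and $l$ is $\|\hat\psi_i-\hat\psi_l\|_n$.
3. **Groups.** Form a pool of the $2mN$ rows nearest to $i_0$. Find the row of the pool whose $(m-1)$th nearest neighbor in the pool is closest. Remove that row and its $m-1$ nearest neighbors as a group. Repeat to obtain disjoint groups $A_1,\ldots,A_N$.
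4. **Weights.** In each group $A$, choose $(a_i)_{i\in A}$ to minimize
$$\sum_{i,l\in A}a_ia_l\big(1+\langle\hat\psi_i,\hat\psi_l\rangle_n\big)^m\quad\text{subject to}\quad\sum_{i\in A}a_i=0,\ \ \sum_{i\in A}a_i^2=1 . \tag{4.1}$$
5. **Concordance.** For all $j\ne k$, compute
$$\hat\tau_{jk}:=-\frac1N\sum_{g=1}^N\ \sum_{i\ne l\in A_g}a_ia_l\operatorname{sign}(X_{ij}-X_{lj})\operatorname{sign}(X_{ik}-X_{lk}).$$

Let $T$ be the least odd integer exceeding $75\log d$. Run $T$ independently randomized rounds on the same data, and set
$$\hat S_{jk}:=\sin\Big(\frac\pi2\operatorname*{median}_{t\le T}\hat\tau^{(t)}_{jk}\Big)\quad(j\ne k),\qquad\hat S_{jj}:=1 .$$
Problem (4.1) is an $m\times m$ eigenvalue problem. For $m=2$, a round averages concordances over matched pairs. For fixed $m$, the total cost is $O((n^3+nd^2)\log d)$.

### 4.2 Rank-based Scaled CLIME Estimator

We insert $\hat S$ into the scaled CLIME program of Liu, Han and Zhang (2013). In an equivalent form, $\hat\Theta_{*j}$ is the vector $\theta$ in a solution of
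$$\min_{\theta,t}\ t\quad\text{subject to}\quad\|\theta\|_1\le t,\quad\|\hat S\theta-e_j\|_\infty\le\lambda_0t .$$
Given a bound $M\ge\|\Theta\|_1$, the graph $\hat G$ joins $j$ and $k$ if $\min(|\hat\Theta_{jk}|,|\hat\Theta_{kj}|)>2\lambda_0M^2$.

## 5 Theoretical Properties

The first two theorems determine the minimax rate.

**Theorem 5.1** (Upper bound). *Let $\beta\ge1$ and $m>\binom{p+r}{r}$. There is $\varepsilon_0=\varepsilon_0(\beta,r,L)>0$ such that, for every $\varepsilon\le\varepsilon_0$ and every model in $\mathcal M(\beta,r,L)$, with probability at least $1-d^{-2}$,*
$$\|\hat S-\Sigma\|_{\max}\le6m\sqrt{\frac{\log d}N}+C\Big(n^{-2\beta/r}+\frac1{\sqrt d}+\frac{\log(nd)}n\Big). \tag{5.1}$$
*In particular $\|\hat S-\Sigma\|_{\max}\le C'\delta_{n,d}$. The constants depend only on $\beta,r,L,m,\varepsilon$.*

The estimator uses neither $\beta$ nor $r$, and it has no bandwidth. It needs only that the constant $m$ is large enough and the constant $\varepsilon$ small enough.

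**Theorem 5.2** (Lower bound). *For $\beta\ge1$ and $r\ge1$ there are $L_0,n_0,c>0$ such that, if $L\ge L_0$, $\min(n,d)\ge n_0$ and $\log d\le n$, then*
$$\inf_{\tilde\Sigma}\ \sup_{\mathcal M(\beta,r,L)}\mathbb P\big(\|\tilde\Sigma-\Sigma\|_{\max}\ge c\,\delta_{n,d}\big)\ge\frac13 .$$
*The infimum is over all estimators, rank-based or not.*

**Corollary 5.3.** *In the setting of Theorem 5.1, suppose $\|\Theta\|_1\le M$ and $\max_j\sum_k|\Theta_{kj}|^q\le s$, where $0\le q<1$ and $0^0:=0$. Let $\lambda_0=C'\delta_{n,d}$. With probability at least $1-d^{-2}$,*
$$\text{(Parameter estimation)}\qquad\|\hat\Theta-\Theta\|_{\max}\le2\lambda_0M^2,\qquad\|\hat\Theta-\Theta\|_1\le2s(2\lambda_0M^2)^{1-q}.$$
*If $|\Theta_{jk}|>4\lambda_0M^2$ on every edge, then on the same event*
$$\text{(Graph recovery)}\qquad\hat G=G .$$

For $d\ge n$ and $\beta\ge r/4$, the error is of order $M^{2-2q}s(\log d/n)^{(1-q)/2}$. This is the order that Liu, Han and Zhang (2013) obtain for a purely radial middle layer. For $d\ge n$ and bounded $M$, the required edge strength is optimal in order: Steps 2 and 3 in the proof of Theorem 5.2 compare graphs with at most one edge.

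The next theorem drops (C2), (C3) and (C4). The state may be infinite dimensional and may act discontinuously.

**Theorem 5.4** (Arbitrary latent layer). *Let $(W_i)$ and $(V_j)$ be i.i.d. sequences in standard Borel spaces, independent of each other and of the $\boldsymbol Y_i$. Let*
$$X_{ij}=h(Y_{ij},W_i,V_j),$$
*where $h$ is measurable and strictly increasing in its first argument. Fix $h$, the laws of $W_1$ and $V_1$, and $L,m,\varepsilon$. If $n,d\to\infty$ with $\log d=o(n)$, and $\Sigma$ satisfies (C1), then*
$$\max_j\ \mathbb E\max_k|\hat S_{jk}-\Sigma_{jk}|\to0 .$$
*Suppose also that $\|\Theta\|_1\le M$ and $|\Theta_{jk}|>4\lambda_0M^2$ on every edge, for fixed $M$ and $\lambda_0>0$. Then $\hat G$ and $G$ induce the same graph on a random set of $d-o_P(d)$ vertices.*

Transelliptical laws that are not Gaussian scale mixtures do not fit Definition 3.1 directly, because the multiplier in (2.1) depends on $\boldsymbol Y$. The estimator covers them as well.

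**Theorem 5.5** (Transelliptical data). *Let the rows be i.i.d. $TE_d(\Sigma,\xi;f_1,\ldots,f_d)$, with $\Sigma$ satisfying (C1) and $\xi$ arbitrary. For all $m\ge2$ and $\varepsilon\in(0,1]$, inequality (5.1) holds without the term $n^{-2\beta/r}$, with probability at least $1-d^{-2}$ and $C=C(L,m,\varepsilon)$.*

## 6 Discussion

In high dimensions, the parametric rate of transelliptical graph estimation does not require elliptical symmetry. The middle layer can be an unknown smooth function of a pervasive hidden state, and its cost is given by (1.1). Even an arbitrary measurable layer leaves almost all of the graph recoverable.

These results have limits. Condition (C1) bounds the largest eigenvalue of $\Sigma$, which ordinary Kendall's tau does not need on transelliptical data. The lower bound $n^{-2\beta/r}$ uses a worst-case arrangement of states, so faster rates may be possible for i.i.d. states when $\beta<r/4$. The lower bound $d^{-1/2}$ uses a dense $\Theta$, so sparsity may help when $d<n$. We have not optimized constants or studied numerical performance.

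## A Proofs

Constants $C$ and $c$ may change from line to line and never depend on $n$ or $d$. Put
$$\omega:=d^{-1/2}+\log(nd)/n .$$
Since $\|\hat S-\Sigma\|_{\max}\le2$, we may assume in Theorems 5.1 and 5.5 that $\omega$ is below any given constant. In Theorem 5.4, $\omega\to0$. In those proofs, therefore, $n$ and $d$ are large and $n\ge48\log d$.

Note that $\varepsilon n/4\le mN\le\varepsilon n/2$. In each group,
$$-\sum_{i\ne l}a_ia_l=1,\qquad\sum_{i\ne l}|a_ia_l|\le m. \tag{A.1}$$
We also use the following property of Step 3.

**(G)** The pool always contains at least $mN$ rows. Whenever it contains $m$ rows at mutual distances at most $x$, the next group has diameter at most $2x$.

### A.1 Proof of Lemma 3.3

*Proof.* Regard $\mathbf F(w):=(F_j(\cdot\mid w))_{j\le d}$ as a point of the Hilbert space with squared norm $d^{-1}\sum_j\int g_j^2\,d\bar F_j$. Then $K(w,w')=\langle\mathbf F(w),\mathbf F(w')\rangle$. Each $F_j(x\mid w)$ is a linear functional of $P_{jk}(w)$ with norm at most one. So for every $\beta\ge1$, (C2) gives
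$$\mathbf F\in\mathcal H(\beta,L),\qquad\psi\in\mathcal H(\beta,L). \tag{A.2}$$

Fix $w\in D_2$ and $w'\ne w$. Put $\Delta:=\min(|w-w'|,1)$ and $v:=(\mathbf F(w)-\mathbf F(w'))/\Delta$, so that $c_0\le\|v\|\le C$. The function $g(u):=\langle v,\mathbf F(u)\rangle$ lies in $\mathcal H(\beta,C)$, and $g(w)-g(w')=\Delta\|v\|^2\ge c_0^2\Delta$.

Let $t_0<1$ be a small constant. If $\Delta\ge t_0$, then $\sup|g|\ge c_0^2t_0/2$. Otherwise put $z:=(w'-w)/\Delta$ and $\beta':=\min(\beta,2)$. For some number $g'$,
$$|g(w+tz)-g(w)-tg'|\le Ct^{\beta'}\qquad(0\le t\le1).$$
Taking $t=\Delta$ gives $|g'|\ge c_0^2-Ct_0^{\beta'-1}$. Taking $t=t_0$ then gives $\sup|g|\ge c_0^2t_0/4$, provided $t_0$ is small.

Choose $u$ with $|g(u)|\ge c_0^2t_0/5$. For small $c_1$, the $\theta n$ states within $\varrho$-distance $c_1$ of $u$ have $|g(w_l)|\ge c_0^2t_0/10$. The claim follows because $\psi(w)-\psi(w')=\Delta\,(g(w_l))_{l\le n}$. □

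### A.2 Proof of Lemma 3.4

*Proof.* The number $Q(P_i,P_i)$ is Kendall's tau of $P_i$, so it equals $\frac2\pi\arcsin\rho$ for every $i$. With $P:=\sum_ia_iP_i$, bilinearity gives
$$-\sum_{i\ne l}a_ia_lQ(P_i,P_l)=\tfrac2\pi\arcsin\rho-Q(P,P).$$
The integrand of $Q$ is bounded by one, so $|Q(P,P)|\le\|P\|_{TV}^2$. □

### A.3 Proof of Theorem 5.1

We need three lemmas. The first two use only Definition 3.1 and (C1), with any state space.

Call $B$ *remote* from a pair $j\ne k$ if
$$\sum_{j'\in B}(\Sigma_{jj'}^2+\Sigma_{kj'}^2)\le40L^2b/d .$$
The left side has mean at most $2L^2b/d$, so $B$ is remote with probability at least $0.95$. For large $d$, a remote list contains neither $j$ nor $k$.

**Lemma A.1.** *Fix $j\ne k$, a remote $B$ and a row $i_0$. Write $P_i:=P_{jk}(w_i)$ and $x_0:=m\sqrt{12\log d/N}$. With probability at least $1-4d^{-6}$, both of the following hold:*
$$|\hat\tau_{jk}-\tau_{jk}|\le x_0+Cd^{-1/2}+\frac2N\sum_g\Big\|\sum_{i\in A_g}a_iP_i\Big\|_{TV}^2, \tag{A.3}$$
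$$|\hat\tau_{jk}-\tau_{jk}|\le x_0+Cd^{-1/4}+\frac mN\sum_g\max_{i\ne l\in A_g}|Q(P_i,P_l)-\tau_{jk}|. \tag{A.4}$$

*Proof.* Condition on the pilot coordinates $\boldsymbol Y_{iB}$ of all rows. This fixes the groups and weights, and the rows remain independent. With $J=\{j,k\}$, the conditional law of $\boldsymbol Y_{iJ}$ is $N_2(\mu_i,\Sigma_{JJ}-\Gamma)$. Here $\Gamma:=\Sigma_{JB}\Sigma_{BB}^{-1}\Sigma_{BJ}$, with repeated indices deleted, and the $\mu_i$ are i.i.d. $N_2(\mathbf 0,\Gamma)$.

Remoteness and (C1) give $v:=\operatorname{tr}\Gamma\le Cd^{-1/2}$. The conditional covariance is a Schur complement, so its eigenvalues lie in $[1/L,L]$. Its Kendall's tau $\tilde\tau$ is common to all rows and satisfies $|\tilde\tau-\tau_{jk}|\le Cv$.

Let $\tilde P_i$ be the conditional law of $(X_{ij},X_{ik})$. Pinsker's inequality for the two Gaussian laws gives $\|\tilde P_i-P_i\|_{TV}\le C(|\mu_i|+v)$. Since $\mathbb P(\chi_n^2>2n)\le e^{-n/8}$, with probability at least $1-2d^{-6}$,
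$$\sum_i|\mu_i|^2\le2nv,\qquad\text{and hence}\qquad\frac1N\sum_i\|\tilde P_i-P_i\|_{TV}^2\le Cd^{-1/2}. \tag{A.5}$$

The groups are disjoint. By (A.1) and Hoeffding's inequality, with probability at least $1-2d^{-6}$, the statistic $\hat\tau_{jk}$ is within $x_0$ of its conditional mean
$$-\frac1N\sum_g\sum_{i\ne l\in A_g}a_ia_lQ(\tilde P_i,\tilde P_l).$$
For (A.3), apply Lemma 3.4 to the $\tilde P_i$, and combine (A.5) with
$$\Big\|\sum_{i\in A_g}a_i\tilde P_i\Big\|_{TV}^2\le2\Big\|\sum_{i\in A_g}a_iP_i\Big\|_{TV}^2+2\sum_{i\in A_g}\|\tilde P_i-P_i\|_{TV}^2 .$$
For (A.4), combine (A.1), (A.5) and the Cauchy–Schwarz inequality with
$$|Q(\tilde P_i,\tilde P_l)-Q(P_i,P_l)|\le\|\tilde P_i-P_i\|_{TV}+\|\tilde P_l-P_l\|_{TV}.\qquad\square$$

Put $\eta_i:=\|\hat\psi_i-\psi(w_i)\|_n$ and $\bar\eta^2:=n^{-1}\sum_i\eta_i^2$.

**Lemma A.2.** *There is an event $\mathcal E$, determined by the data and of probability at least $1-2d^{-3}$, on which $\mathbb E(\bar\eta^2\mid\text{data})\le C\omega$.*

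*Proof.* Let $\psi_i^*$ be defined as $\hat\psi_i$, but using every column once. Given the data, $\hat\psi_i(l)$ has mean $\psi_i^*(l)$ and variance at most $1/b$.

Let $\psi_i^\circ$ be obtained from $\psi_i^*$ by replacing each $R_{ij}/n$ with $\bar F_j(X_{ij})$. Apply Hoeffding's inequality to the empirical distribution function of column $j$ at the quantiles of $\bar F_j$ of orders $1/n,2/n,\ldots$. By monotonicity and a union bound, with probability at least $1-d^{-3}$,
$$\max_{i,l}|\psi_i^*(l)-\psi_i^\circ(l)|\le\sqrt{2\log(nd)/n}+1/n .$$

By continuity of $\bar F_j$,
$$1-\max\{\bar F_j(X_{ij}),\bar F_j(X_{lj})\}=\int I(X_{ij}\le x)I(X_{lj}\le x)\,d\bar F_j(x).$$
So for $i\ne l$, the difference $E_{il}:=\psi_i^\circ(l)-K(w_i,w_l)$ is a centered average over $j$ of $[0,1]$-valued functions of $(Y_{ij},Y_{lj})$. Lemma 2.1 and Hoeffding's lemma give $\mathbb Ee^{tE_{il}}\le e^{Lt^2/(8d)}$ for all real $t$. Hence $\mathbb E\exp(dE_{il}^2/L)\le2$.

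By Jensen's and Markov's inequalities, the average of $E_{il}^2$ over $i\ne l$ is at most $(L/d)\log(2d^3)$ with probability at least $1-d^{-3}$. The terms $i=l$ contribute at most $1/n$. Adding the errors proves the lemma. □

**Lemma A.3.** *Assume (C2), (C3) and $m>\binom{p+r}r$. Let $A$ be a group whose states lie in $D_2$ and have diameter $t$, and put $\eta_A:=\max_{i\in A}\eta_i$. For every $g\in\mathcal H(\beta,L)$, the weights (4.1) satisfy*
$$\Big\|\sum_{i\in A}a_ig(w_i)\Big\|\le C(t^\beta+\eta_A).$$

*Proof.* Fix one state $w$ of the group and put $z_i:=w_i-w$. Define the tensor $\Xi(x):=(1,x)^{\otimes m}$, so that $\langle\Xi(x),\Xi(y)\rangle=(1+\langle x,y\rangle_n)^m$. The objective in (4.1) is $\|\sum_ia_i\Xi(\hat\psi_i)\|^2$. The map $\Xi$ is Lipschitz on the unit ball, and $\Xi\circ\psi\in\mathcal H(\beta,C)$ by (A.2).

There are fewer than $m$ monomials of degree at most $p$. So some unit vector $a^*$ satisfies $\sum_ia_i^*z_i^\alpha=0$ for all $|\alpha|\le p$. It is feasible in (4.1), and Taylor expansion gives $\|\sum_ia_i^*\Xi(\psi(w_i))\|\le Ct^\beta$. Minimality of $a$ now yields
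$$\Big\|\sum_ia_i\Xi(\psi(w_i))\Big\|\le C(t^\beta+\eta_A). \tag{A.6}$$

We claim that $M_\alpha:=\sum_ia_iz_i^\alpha$ satisfies $|M_\alpha|\le C(t^\beta+\eta_A)$ for all $|\alpha|\le p$. Since $M_0=0$, we may assume $p\ge1$. By (C3), the linear term of the expansion of $\psi$ at $w$ has a left inverse $H$ of norm at most $L$. Put $u_i:=H(\psi(w_i)-\psi(w))\in\mathbb R^r$.

For $|\alpha|\le p\le m$, the monomial $u_i^\alpha$ is a product of at most $m$ bounded affine functions of $\psi(w_i)$. It is therefore a linear functional of $\Xi(\psi(w_i))$, with norm at most $C$ and not depending on $i$. By (A.6), $|\sum_ia_iu_i^\alpha|\le C(t^\beta+\eta_A)$.

The expansion of $\psi$ also gives, for $1\le|\alpha|\le p$,
$$u_i^\alpha=z_i^\alpha+\sum_{|\alpha|<|\gamma|\le p}c_{\alpha\gamma}z_i^\gamma+O(t^\beta),$$
with bounded coefficients that do not depend on $i$. Thus
$$|M_\alpha|\le C(t^\beta+\eta_A)+C\sum_{|\alpha|<|\gamma|\le p}|M_\gamma| .$$
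Downward induction on $|\alpha|$ proves the claim. Expanding $g$ at $w$ completes the proof. □

*Proof of Theorem 5.1.* **Step 1: good rounds.** By (A.2), we can partition $D_1$ into $k_0=k_0(\beta,r,L)$ cells, on each of which $\psi$ varies by at most $1/(10L)$. Call a cell *heavy* if it contains at least $n/(20k_0)$ states. By (C4), heavy cells contain at least $0.85n$ states. Set $\varepsilon_0:=1/(40k_0)$, so that each heavy cell contains at least $4mN$ states.

Call a round *good* for $(j,k)$ if

- $B$ is remote from $(j,k)$;
- $w_{i_0}$ lies in a heavy cell;
- $\bar\eta^2\le C_1\omega$ and $\eta_{i_0}^2\le C_1\omega$.

Fix data in $\mathcal E$ and take $C_1$ large. By Lemma A.2 and Markov's inequality, each inequality in the last item fails with conditional probability at most $0.05$. So the rounds are conditionally independent, and each is good with probability at least $0.7$. By Hoeffding's inequality, more than half are good except with probability $e^{-0.08T}\le d^{-6}$.

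**Step 2: the pool.** Consider a good round. For $\eta_*:=C_2\sqrt\omega$ with $C_2$ large, we have $\eta_{i_0}\le\eta_*$, and at most $mN/2$ rows have $\eta_i>\eta_*$. We may assume $\eta_*\le1/(10L)$.

The cell of $w_{i_0}$ then supplies at least $2mN$ rows within distance $3/(10L)$ of $i_0$. Hence the whole pool is within that distance. A row of the pool with $\eta_i\le1/(10L)$ has $\|\psi(w_i)-\psi(w_{i_0})\|_n\le1/(2L)$. By (C3), $|w_i-w_{i_0}|\le1/2$, so its state lies in $D_2$.

**Step 3: the groups.** At each stage, at least $mN/2$ rows of the pool have $\eta_i\le\eta_*$, and their states lie in $D_2$. Partition $D_2$ into at most $N/2$ sets of diameter at most $Cn^{-1/r}$. One set contains $m$ of these states. By (A.2) and (G), every group has diameter at most $x:=C(n^{-1/r}+\sqrt\omega)$.

Suppose a group $A$ has $\eta_A\le1/(10L)$. Then its states lie in $D_2$, and by (C3) their diameter is at most $4L(x+2\eta_A)$. Since $\beta\ge1$, Lemma A.3 gives
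$$\Big\|\sum_{i\in A}a_iP_{jk}(w_i)\Big\|_{TV}^2\le C\big(n^{-2\beta/r}+\omega+\eta_A^2\big).$$
If $\eta_A>1/(10L)$, the same bound holds because the left side is at most $m$. By disjointness, $\sum_g\eta_{A_g}^2\le n\bar\eta^2\le CN\omega$. In a good round, (A.3) therefore implies
$$|\hat\tau_{jk}-\tau_{jk}|\le x_0+C(n^{-2\beta/r}+\omega). \tag{A.7}$$

**Step 4: the median.** By Lemma A.1, (A.3) holds for all pairs and all rounds remote from them, except with probability $4Td^{-4}$. Combine this with Step 1. Except with probability $2d^{-3}+d^{-4}+4Td^{-4}\le d^{-2}$, every pair satisfies (A.7) in more than half of the rounds, and so does its median. Since the sine is Lipschitz and $\frac\pi2\sqrt{12}<6$, (5.1) follows.

Finally, $\log(nd)/n\le C\sqrt{\log d/n}$ when $\log d\le n$. When $\log d>n$, the bound $C'\delta_{n,d}$ is trivial. □

### A.4 Proof of Theorem 5.2

*Proof.* It suffices to prove the bound for each of the three terms in (1.1).

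**Step 1: admissible models.** Let $\kappa(j)\in\{1,\ldots,r\}$ be congruent to $j$ modulo $r$, and let $w^{(\kappa)}$ denote a coordinate of $w$. For $j\ge3$, take
$$h_j(y,w)=y+w^{(\kappa(j))}. \tag{A.8}$$
For $j=1,2$, allow $h_j(y,w)=\sigma_jy+g_j(w)$, where $\sigma_j\in[1/2,1]$ and $g_j\in\mathcal H(\beta,C)$ is $C$-Lipschitz on $\mathbb R^r$. Every $\Sigma$ below has eigenvalues in $[1/2,2]$. A Gaussian location family has bounded derivatives of every order in total variation, so (C1) and (C2) hold for large $L$.

To check (C3), fix $w\in D_2$ and $w'\in\mathbb R^r$, and put $\Delta:=\min(|w-w'|,1)$. Columns 1 and 2 contribute at most $C\Delta/d$ to $|K(w,u)-K(w',u)|$. With $\Phi$ the standard normal distribution function, the other columns contribute
$$f(u):=\frac1d\sum_{j\ge3}\int\big\{\Phi(x-w^{(\kappa(j))})-\Phi(x-w'^{(\kappa(j))})\big\}\,\Phi(x-u^{(\kappa(j))})\,d\bar F_j(x).$$
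Each expression in braces has constant sign and absolute value at most $\Delta$. For the coordinate $\kappa$ in which $w$ and $w'$ differ most, its absolute value is at least $c\Delta$ on $[-1,1]$. Under (C4), $\bar F_j$ has density at least $c$ on that interval.

Hence $|\nabla f|\le\Delta$ everywhere, while $\partial_\kappa f$ has constant sign and absolute value at least $c_2\Delta$ on $D_1$, for some $c_2=c_2(r)>0$. It follows that $|f|\ge c_2\Delta/4$ on the ball of radius $c_2/4$ about one of the points $\pm e_\kappa/2$.

Let $\sigma^2:=1/(20r)$ and $\gamma:=N_r(\mathbf 0,\sigma^2I_r)$, so that $\gamma(D_1)\ge0.95$. Call a list of states *regular* if it satisfies (C4) and its empirical measure gives each of these $2r$ balls at least half of its $\gamma$-mass. For large $d$ and $L$, regular states satisfy (C3).

We use two regular lists. An i.i.d. sample from $\gamma$ is regular with probability tending to one. For the second, put $n_1:=\lceil n^{1/r}\rceil$ and take any $n$ points of the grid
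$$\{\sigma\Phi^{-1}(l/(n_1+1)):1\le l\le n_1\}^r .$$
Their empirical measure converges weakly to $\gamma$, so they are regular for large $n$. They are $2\ell$-separated with $\ell:=cn^{-1/r}$.

**Step 2: the term $\sqrt{\log d/n}$.** Use the grid, and use (A.8) for all columns. With $t:=\frac14\sqrt{\log d/n}$, consider
$$\Sigma^{(k)}:=I_d+t(e_1e_k^T+e_ke_1^T),\qquad k=2,\ldots,d .$$
These matrices are $t$-separated. The Kullback–Leibler divergence of each data law from the one with $\Sigma=I_d$ is $-\frac n2\log(1-t^2)\le(\log d)/16$. By Fano's inequality, every estimator has error at least $t/2$ with probability at least $1/3$ under one of them.

**Step 3: the term $n^{-2\beta/r}$.** Use the grid and put $t:=\ell^{2\beta}$. Gauss–Hermite quadrature provides a bounded random variable $\zeta$ whose first $r$ moments are those of $Z\sim N(0,1)$. Let $\zeta_1,\ldots,\zeta_n$ be independent copies of $\zeta$. Let $\chi$ be a smooth function supported in $D_1$ with $\chi(0)=1$. Compare the following specifications for $j=1,2$:
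$$H_0:\quad\Sigma=I_d,\qquad h_j(y,w)=\sqrt{1-t}\,y+\sqrt t\sum_i\zeta_i\,\chi\big((w-w_i)/\ell\big);$$
$$H_1:\quad\Sigma=I_d+t(e_1e_2^T+e_2e_1^T),\qquad h_j(y,w)=y .$$
The bumps do not overlap and have height $O(\ell^\beta)$, so every realization of $H_0$ is admissible.

After averaging over the $\zeta_i$, the pairs $(X_{i1},X_{i2})$ are i.i.d. and independent of the other columns under both hypotheses. Under both, $(X_{i1}-X_{i2})/\sqrt2$ is $N(0,1-t)$ and independent of the sum. The sum divided by $\sqrt{2(1-t)}$ has the law of $Z'+u\zeta$ under $H_0$ and of $Z'+uZ$ under $H_1$. Here $Z'$ is an independent standard normal and $u^2:=2t/(1-t)$.

Expand both densities, relative to the standard normal, in Hermite polynomials. By the Cauchy–Schwarz inequality, their total variation distance is at most
$$\Big\{\sum_{k>r}\frac{u^{2k}(\mathbb E\zeta^k-\mathbb EZ^k)^2}{k!}\Big\}^{1/2}\le Cu^{r+1},$$
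where we used $(\mathbb EZ^k)^2\le k!$ and the boundedness of $\zeta$. The two data laws are thus within $Cn^{1-\beta(r+1)/r}=o(1)$ of each other. Le Cam's two-point argument gives error at least $t/2$ with probability at least $1/3$.

**Step 4: the term $d^{-1/2}$.** Draw the states independently from $\gamma$. Let $\Lambda$ be the $d\times r$ matrix whose $j$th row is $e_{\kappa(j)}^T$, and let $\lambda$ be its first column. With (A.8) for all columns and $\Sigma=I_d$, the rows are i.i.d. $N_d(\mathbf 0,\sigma^2\Lambda\Lambda^T+I_d)$.

Put $u:=d^{-1/2}$, and obtain $\Lambda'$ by adding $u$ to the $(1,1)$ entry of $\Lambda$. Define
$$\Omega:=I_d+\sigma^2(\Lambda\Lambda^T-\Lambda'\Lambda'^T)=I_d-\sigma^2\{u(\lambda e_1^T+e_1\lambda^T)+u^2e_1e_1^T\}.$$
The eigenvalues of $\Omega$ are within $3\sigma^2\le0.15$ of one. Also $\Omega_{11}\le1$, and all other diagonal entries equal one.

Let $\Sigma'$ be the correlation matrix of $\Omega$, and replace $h_1$ by $\sqrt{\Omega_{11}}\,y+(1+u)w^{(1)}$. The rows are now i.i.d. $N_d(\mathbf 0,\sigma^2\Lambda'\Lambda'^T+\Omega)$, which is exactly the previous law. Yet $|\Sigma'_{1,r+1}|\ge\sigma^2u$. So every estimator has error at least $\sigma^2u/2$ with probability at least $1/2$ under one of the two specifications. Irregular states have probability $o(1)$, so some regular list of states gives probability at least $1/3$. □

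### A.5 Proof of Corollary 5.3

*Proof.* We follow Cai et al. (2011) and Liu, Han and Zhang (2013), keeping track of individual columns for later use. Call $j$ *feasible* if
$$\|(\hat S-\Sigma)\Theta_{*j}\|_\infty\le\lambda_0\|\Theta_{*j}\|_1 .$$
For feasible $j$, we have $\|\hat\Theta_{*j}\|_1\le\|\Theta_{*j}\|_1\le M$ and $\|\hat S\hat\Theta_{*j}-e_j\|_\infty\le\lambda_0M$. If $j$ and $k$ are both feasible, symmetry of $\hat S$ gives
$$|\hat\Theta_{kj}-\Theta_{kj}|=\big|\Theta_{*k}^T(\hat S\hat\Theta_{*j}-e_j)-(\hat S\Theta_{*k}-e_k)^T\hat\Theta_{*j}\big|\le2\lambda_0M^2. \tag{A.9}$$

On the event of Theorem 5.1, every column is feasible. This proves the entrywise bound and graph recovery. Now put $x:=2\lambda_0M^2$ and $J:=\{k:|\Theta_{kj}|\ge x\}$. From $\|\hat\Theta_{*j}\|_1\le\|\Theta_{*j}\|_1$ and (A.9),
$$\|\hat\Theta_{*j}-\Theta_{*j}\|_1\le2x|J|+2\sum_{k\notin J}|\Theta_{kj}|\le2sx^{1-q}.\qquad\square$$

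### A.6 Proof of Theorem 5.4

*Proof.* Let $F(x\mid w,v)$ be the distribution function of $h(Y_{11},w,v)$, and put $F(x\mid v):=\mathbb EF(x\mid W_1,v)$. Let $\mathbb H$ be the $L^2$ space of the probability measure $P_V(dv)F(dx\mid v)$, where $P_V$ is the law of $V_1$. Write $\mathbf F(w):=F(\cdot\mid w,\cdot)$, and define
$$K_\infty(w,w'):=\langle\mathbf F(w),\mathbf F(w')\rangle_{\mathbb H},$$
$$\rho_\infty(w,w')^2:=\mathbb E\{K_\infty(w,W_1)-K_\infty(w',W_1)\}^2,$$
$$\Delta(w,w'):=\mathbb E\sup_x|F(x\mid w,V_1)-F(x\mid w',V_1)| .$$

**Step 1: close profiles imply close margins.** Regard $\mathbf F(W_1)$ as a random element of the separable Banach space $\mathbb B:=L^1(P_V;C[-\infty,\infty])$, whose norm induces $\Delta$. Let $\mathcal S$ be the support of its law.

Let $\mathcal C$ consist of the $g\in\mathbb B$ with the following property: for almost every $v$, the function $g(v,\cdot)$ is a distribution function that is constant on each rational interval where $F(\cdot\mid v)$ is constant. This set is closed, since convergence in $\mathbb B$ gives almost everywhere convergence along a subsequence. By Fubini's theorem it contains $\mathbf F(W_1)$ almost surely. Hence $\mathcal S\subset\mathcal C$.

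The natural map $\mathcal C\to\mathbb H$ is continuous, because $\|g-g'\|_{\mathbb H}^2\le\|g-g'\|_{\mathbb B}$. It is also injective. Indeed, for almost every $v$, two elements with the same image agree on the support of $F(\cdot\mid v)$ by continuity, and both are constant on each component of its complement.

Next, the continuous map $g\mapsto\langle g,\mathbf F(W_1)\rangle_{\mathbb H}\in L^2(\mathbb P)$ is injective on $\mathcal S$. If $g$ and $g'$ have the same image, continuity shows that $g-g'$ is orthogonal to all of $\mathcal S$. It is then orthogonal to $g$ and to $g'$, hence to itself.

Fix $0<\gamma\le\varepsilon/16$. By tightness, there is a compact set $\mathcal K\subset\mathcal S$ of probability at least $1-\gamma$. A continuous injection on a compact set has a uniformly continuous inverse. So there is $\theta>0$ such that
$$\mathbf F(w),\mathbf F(w')\in\mathcal K\ \text{ and }\ \rho_\infty(w,w')\le\theta\quad\Longrightarrow\quad\Delta(w,w')\le\gamma . \tag{A.10}$$
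Moreover, $\{w:\mathbf F(w)\in\mathcal K\}$ is a finite union of sets of $\rho_\infty$-diameter at most $\theta/5$.

**Step 2: most groups have close margins.** Given all $W_i$ and $V_j$, the data follow Definition 3.1, so Lemmas A.1 and A.2 apply. The kernel of Section 3.3 is
$$K(W_i,W_l)=\frac1{nd}\sum_{i'\le n}\sum_{j\le d}\int F(x\mid W_i,V_j)F(x\mid W_l,V_j)\,F(dx\mid W_{i'},V_j).$$
Given $W_i$ and $W_l$, and apart from the terms $i'\in\{i,l\}$, this is a bounded two-sample average with mean $K_\infty(W_i,W_l)$. Its mean squared error is $O(1/n+1/d)$. By Lemma A.2, the errors
$$\eta_i':=\big\|\hat\psi_i-(K_\infty(W_i,W_l))_{l\le n}\big\|_n$$
therefore satisfy $\mathbb E\,n^{-1}\sum_i\eta_i'^2\to0$.

The operator $n^{-1}\sum_l\mathbf F(W_l)\otimes\mathbf F(W_l)$ on $\mathbb H$ converges in probability to its mean in Hilbert–Schmidt norm. Consequently,
$$\sup_{w,w'}\Big|\big\|(K_\infty(w,W_l)-K_\infty(w',W_l))_{l\le n}\big\|_n-\rho_\infty(w,w')\Big|\to0\quad\text{in probability}.$$

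In a given round, call row $i$ *clean* if $\mathbf F(W_i)\in\mathcal K$ and $\eta_i'\le\theta/20$. With probability tending to one, at most $2\gamma n\le mN/2$ rows are not clean, and the distance between any two clean rows is within $\theta/5$ of $\rho_\infty$.

On this event, the pool always holds at least $mN/2$ clean rows. For large $n$, some $m$ of them lie in one set of the finite cover from Step 1. By (G), every group has diameter at most $4\theta/5$. By (A.10), clean rows in a common group have $\Delta(W_i,W_l)\le\gamma$.

Define
$$\kappa_j(i,l):=\sup_x|F(x\mid W_i,V_j)-F(x\mid W_l,V_j)|,\qquad u_j:=\frac1N\sum_g\max_{i,l\in A_g}\kappa_j(i,l).$$
Given a list $B$ that omits $j$, the variable $V_j$ is independent of the states and groups. Integrating over it turns $\kappa_j(i,l)$ into $\Delta(W_i,W_l)$. Hence
$$\mathbb Eu_j\le b/d+m^2(\gamma+2\gamma n/N)+o(1),$$
uniformly in $j$. Since $\gamma$ is arbitrarily small, $\max_j\mathbb Eu_j\to0$. The same holds for the average $\bar u_j$ of $u_j$ over the $T$ rounds.

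**Step 3: the bias.** Condition on all $W_i$ and $V_j$. We claim that, in the notation of Lemma A.1,
$$|Q(P_i,P_l)-\tau_{jk}|\le2\kappa_j(i,l)+\min\{2\kappa_k(i,l),\,C|\Sigma_{jk}|\}. \tag{A.11}$$
Given $X_{lj}=x$, the events $\{h(Y_{ij},W_i,V_j)\le x\}$ and $\{h(Y_{ij},W_l,V_j)\le x\}$ are nested half-lines in $Y_{ij}$. So $\operatorname{sign}(X_{ij}-X_{lj})$ differs from $\operatorname{sign}(Y_{ij}-Y_{lj})$ with probability at most $\kappa_j(i,l)$. Making this replacement in both columns gives the first bound in (A.11).

For the second, replace only the sign in column $j$. The resulting expectation would vanish if the two Gaussian columns were independent. By Pinsker's inequality it is at most $C|\Sigma_{jk}|$ in absolute value. Also $|\tau_{jk}|\le|\Sigma_{jk}|$, which proves the claim.

**Step 4: conclusion.** With probability tending to one, for every pair $(j,k)$ at least three quarters of the rounds are remote and satisfy (A.4). At least half of the rounds have error no smaller than that of the median. So at least a quarter of the rounds have both properties. Summing (A.4) over these rounds and using (A.11), we obtain, uniformly over pairs,
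$$|\hat S_{jk}-\Sigma_{jk}|\le C\{\bar u_j+\min(\bar u_k,|\Sigma_{jk}|)\}+o(1).$$
For any $x>0$, at most $L^2/x^2$ indices $k$ have $|\Sigma_{jk}|>x$. With $\epsilon_j:=\max_k|\hat S_{jk}-\Sigma_{jk}|$, it follows that
$$\mathbb E\epsilon_j\le Cx+C(1+L^2/x^2)\max_k\mathbb E\bar u_k+o(1).$$
Letting $n,d\to\infty$ and then $x\to0$ proves the first assertion.

Since $\|\Theta_{*j}\|_1\ge\Theta_{jj}\ge1$, a column that is not feasible in the sense of Section A.5 satisfies $\sum_k|\Theta_{kj}|\epsilon_k>\lambda_0$. The number of such columns is at most $(M/\lambda_0)\sum_k\epsilon_k=o_P(d)$. By (A.9), the graphs $\hat G$ and $G$ agree on the feasible vertices. □

### A.7 Proof of Theorem 5.5

*Proof.* The estimator uses only ranks, so we may take the rows to be $\boldsymbol Z_i=\xi_i\boldsymbol Y_i/|\Sigma^{-1/2}\boldsymbol Y_i|$. Fix $J=\{j,k\}$, a remote $B$ and a row $i_0$, and use the notation from the proof of Lemma A.1.

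Let $\nu\ge d/2$ be the number of columns outside $B$, and list $j$ and $k$ first among them. Whiten their residuals given $\boldsymbol Y_{iB}$ by a Cholesky factor. This gives $\zeta_i\sim N_\nu(\mathbf 0,I_\nu)$, independent of $\boldsymbol Y_{iB}$, such that
$$\boldsymbol Y_{iJ}=\mu_i+H(\zeta_{i1},\zeta_{i2})^T,\qquad HH^T=\Sigma_{JJ}-\Gamma,$$
$$|\Sigma^{-1/2}\boldsymbol Y_i|^2=\boldsymbol Y_{iB}^T\Sigma_{BB}^{-1}\boldsymbol Y_{iB}+|\zeta_i|^2 .$$

Condition on all $\xi_i$, $\boldsymbol Y_{iB}$ and $|\zeta_i|$. This fixes the groups and weights, and leaves the $\zeta_i$ independent and uniform on spheres. By Lemma 2.2, the law of $\boldsymbol Z_{iJ}$ is within $C/d$ of the law of a fixed positive multiple of an $N_2(\mu_i',HH^T)$ vector, where $\mu_i':=\sqrt\nu\,\mu_i/|\zeta_i|$.

The difference of two such independent vectors is a positive multiple of an $N_2(\mu,HH^T)$ vector with $|\mu|^2\le|\mu_i'|^2+|\mu_l'|^2$. The expected product of its two signs is an even function of $\mu$ with bounded second derivatives, and it equals $\tilde\tau$ at zero. By (A.1), the conditional mean of $\hat\tau_{jk}$ is therefore within
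$$\frac Cd+\frac CN\sum_i\min(|\mu_i'|^2,1)\le\frac Cd+\frac CN\sum_i\big\{2|\mu_i|^2+I(|\zeta_i|^2<\nu/2)\big\}$$
of $\tilde\tau$.

By Chebyshev's inequality, each indicator has mean at most $16/d$. By Bernstein's inequality, their sum is at most $C(n/d+\log d)$ except with probability $d^{-6}$. Together with the first part of (A.5) and Hoeffding's inequality, this gives $|\hat\tau_{jk}-\tau_{jk}|\le x_0+C\omega$, except with probability $5d^{-6}$.

For each pair, more than half of the rounds are remote except with probability $d^{-6}$. The union bound and median argument in Step 4 of the proof of Theorem 5.1 complete the proof. □

## References

Agrawal, R., Squires, C., Prasad, N., and Uhler, C. (2023). The DeCAMFounder: nonlinear causal discovery in the presence of hidden variables. *Journal of the Royal Statistical Society, Series B*, 85. arXiv:2102.07921.

Aldous, D. (1981). Representations for partially exchangeable arrays of random variables. *Journal of Multivariate Analysis*, 11:581–598.

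Auerbach, E. (2022). Identification and estimation of a partially linear regression model using network data. *Econometrica*, 90:347–365.

Barber, R. F. and Kolar, M. (2018). ROCKET: robust confidence intervals via Kendall's tau for transelliptical graphical models. *Annals of Statistics*, 46:3422–3450.

Cai, T., Levine, M., and Wang, L. (2009). Variance function estimation in multivariate nonparametric regression with fixed design. *Journal of Multivariate Analysis*, 100:126–136.

Cai, T., Liu, W., and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association*, 106:594–607.

Chandrasekaran, V., Parrilo, P., and Willsky, A. (2012). Latent variable graphical model selection via convex optimization. *Annals of Statistics*, 40:1935–1967.

Chen, W.-K., Dafnis, N., and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 280:643–689.

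Chicheportiche, R. and Bouchaud, J.-P. (2012). The joint distribution of stock returns is not elliptical. *International Journal of Theoretical and Applied Finance*, 15(3).

Deaner, B., Hsiang, C.-W., and Zeleneev, A. (2026). Simple specification-free causal inference in large panels. arXiv:2503.20769.

Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 23:397–423.

Fan, J., Liao, Y., and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. *Journal of the Royal Statistical Society, Series B*, 75:603–680.

Feng, Y. (2023). Optimal estimation of large-dimensional nonlinear factor models. arXiv:2311.07243.

Hall, P., Kay, J., and Titterington, D. (1990). Asymptotically optimal difference-based estimation of variance in nonparametric regression. *Biometrika*, 77:521–528.

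Hoover, D. (1979). Relations on probability spaces and arrays of random variables. Preprint, Institute for Advanced Study.

Kruskal, W. (1958). Ordinal measures of association. *Journal of the American Statistical Association*, 53:814–861.

Liu, H., Han, F., Yuan, M., Lafferty, J., and Wasserman, L. (2012). High-dimensional semiparametric Gaussian copula graphical models. *Annals of Statistics*, 40:2293–2326.

Liu, H., Han, F., and Zhang, C.-H. (2013). Transelliptical graphical modeling under a hierarchical latent variable framework. Manuscript. Conference version in *Advances in Neural Information Processing Systems 25*.

Liu, H., Lafferty, J., and Wasserman, L. (2009). The nonparanormal: semiparametric estimation of high dimensional undirected graphs. *Journal of Machine Learning Research*, 10:2295–2328.

Quade, D. (1974). Nonparametric partial correlation. In Blalock, H. M., editor, *Measurement in the Social Sciences*. Aldine.

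Shah, R., Frot, B., Thanei, G.-A., and Meinshausen, N. (2020). Right singular vector projection graphs: fast high dimensional covariance matrix estimation under latent confounding. *Journal of the Royal Statistical Society, Series B*, 82:361–389.

Wang, L., Brown, L., Cai, T., and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics*, 36:646–664.

Xue, L. and Zou, H. (2012). Regularized rank-based estimation of high-dimensional nonparanormal graphical models. *Annals of Statistics*, 40:2541–2571.

Zhang, Y., Levina, E., and Zhu, J. (2017). Estimating network edge probabilities by neighbourhood smoothing. *Biometrika*, 104:771–783.
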